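# A short convergence proof for the alternating linearization bundle method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Kiwiel's convergence theorem for the alternating linearization bundle method. The method minimizes a sum of two convex functions, one of which is accessed through an oracle with bounded errors. As in the original theorem, the oracle and model subgradients are assumed locally bounded, while minimizers need not exist and stepsizes need not be bounded above. One quadratic identity handles both subproblems and yields a scalar recursion for null steps, and a sign test handles descent steps. A few more lines show that the assumption on model subgradients can be dropped.

## 1 Introduction

We consider the problem

$$\theta_*:=\inf\{\theta(u):=\sigma(u)+\pi(u)\},\tag{1.1}$$

in which $\sigma:\mathbb R^m\to(-\infty,\infty]$ is closed, proper and convex, and $\pi$ is convex and finite on $C:=\operatorname{dom}\sigma$. We put $\pi:=\infty$ outside $C$. An oracle supplies affine minorants of $\pi$ whose error at the query point is at most a fixed, possibly unknown, $\epsilon_\pi\ge0$.

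Kiwiel's method [9] for (1.1) joins alternating linearization [10] to the inexact bundle techniques of [7, 8]. Its main convergence result [9, Thm. 3.3] assumes local boundedness of the oracle and model subgradients. It states that the prox centers are asymptotically $\epsilon_\pi$-optimal and that, if $\theta_*>-\infty$, a computable optimality measure has lower limit zero. The second assertion is the one needed for primal recovery in Lagrangian relaxation [9, Sect. 5]. We prove both, with all the freedom in models and stepsizes that [9] allows.

For null steps, the proof in [9] compares the two subproblems with their linearized versions and interlaces their optimal values. It then shows that the two sequences of solutions approach each other, and estimates three remainder terms. The other cases are referred to [8, Sect. 3].

We work instead with one explicit quadratic function of an affine minorant. Each subproblem minimizes this function over one summand of the minorant. So after a null step, the new minorant is at least as good as any obtained by mixing the latest cut into the old one. This gives the recursion (3.6), and no distance between subproblem solutions has to be estimated. For descent steps we replace the customary summation of squared distances (see, e.g., [2]) by an alternative: either a certain inner product has the favorable sign infinitely often, or the centers are bounded.

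Several ingredients are borrowed. The elementary relations of Sect. 2, the division into three cases and the treatment of noise are Kiwiel's [7, 8, 9]. Testing a dual subproblem with a convex combination of the aggregate and the new cut goes back to [14, 6]; Liang [11] relates this device to the conditional gradient method. Reading alternating proximal steps as dual block minimization is familiar from Dykstra's algorithm [4, 5], and the dual of the $\sigma$-subproblem appears in [9, Sect. 4.2] as a computational tool. Our contribution is to base the analysis of the method on these dual ideas, which makes the primal estimates unnecessary.

Later analyses address other settings. The framework of [13] covers many inexact oracles for methods with an unsplit subproblem. The rate estimates of [3, 12] also use scalar recursions for null steps, but assume an exact oracle, an unsplit subproblem and the existence of a minimizer.

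Section 2 recalls the method, and Sect. 3 proves the theorem. The last two sections are supplementary. Section 4 removes the assumption on model subgradients and admits inexact $\sigma$-subproblems. Section 5 shows that the lower limit in the theorem cannot be replaced by a limit.

## 2 The method

Called at $u^k\in C$, the oracle returns an affine function $\pi_k$ with

$$\pi_k\le\pi,\qquad \pi_k(u^k)\ge\pi(u^k)-\epsilon_\pi .\tag{2.1}$$

Below is [9, Alg. 2.1], with its counters suppressed. Here $\hat u^k$ is the prox center, $\hat\theta_k$ is its approximate objective value, and $|\cdot|$ is the Euclidean norm.

**Algorithm 2.1**

**Step 0** (*Start*). Take $\kappa\in(0,1)$, $t_1\ge t_{\min}>0$, $u^1\in C$ and an affine $\bar\sigma_0\le\sigma$ that is exact at $u^1$. Obtain $\pi_1$. Put $\bar\pi_0:=\pi_1$, $\hat u^1:=u^1$, $\hat\theta_1:=\sigma(u^1)+\pi_1(u^1)$ and $k:=1$.

**Step 1** (*Model*). Take a convex $\check\pi_k:\mathbb R^m\to\mathbb R$ with $\max\{\bar\pi_{k-1},\pi_k\}\le\check\pi_k\le\pi$.

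**Step 2** (*$\pi$-subproblem*). Let $\check u^{k+1}$ minimize $\check\pi_k+\bar\sigma_{k-1}+\frac1{2t_k}|\cdot-\hat u^k|^2$. Define the affine function $\bar\pi_k$ by

$$\bar\pi_k(\check u^{k+1})=\check\pi_k(\check u^{k+1}),\qquad \check u^{k+1}=\hat u^k-t_k\nabla(\bar\pi_k+\bar\sigma_{k-1}).\tag{2.2}$$

**Step 3** (*$\sigma$-subproblem*). Let $u^{k+1}$ minimize $\bar\pi_k+\sigma+\frac1{2t_k}|\cdot-\hat u^k|^2$. Define the affine function $\bar\sigma_k$ by

$$\bar\sigma_k(u^{k+1})=\sigma(u^{k+1}),\qquad u^{k+1}=\hat u^k-t_k\nabla(\bar\pi_k+\bar\sigma_k).\tag{2.3}$$

**Step 4** (*Optimality measure*). Put $\bar\theta_k:=\bar\pi_k+\bar\sigma_k$, $p^k:=\nabla\bar\theta_k$ and

$$v_k:=\hat\theta_k-\bar\theta_k(u^{k+1}),\qquad \epsilon_k:=\hat\theta_k-\bar\theta_k(\hat u^k),\qquad V_k:=\max\{|p^k|,\ \hat\theta_k-\bar\theta_k(0)\}.$$

Stop if $V_k=0$.

**Step 5** (*Noise*). If $v_k+\epsilon_k<0$, multiply $t_k$ by $10$ and return to Step 2 (a *noise step*).

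**Step 6** (*Descent test*). Obtain $\pi_{k+1}$ at $u^{k+1}$. If

$$\sigma(u^{k+1})+\pi_{k+1}(u^{k+1})\le\hat\theta_k-\kappa v_k,\tag{2.4}$$

put $\hat u^{k+1}:=u^{k+1}$ and let $\hat\theta_{k+1}$ be the left side of (2.4) (a *descent step*). Otherwise put $\hat u^{k+1}:=\hat u^k$ and $\hat\theta_{k+1}:=\hat\theta_k$ (a *null step*).

**Step 7** (*Stepsize*). After a descent step take any $t_{k+1}\ge t_{\min}$. After a null step take $t_{k+1}\in[t_{\min},t_k]$, with $t_{k+1}=t_k$ if a noise step has occurred since the current center was adopted. Increase $k$ by one and return to Step 1.

A *pass* is one execution of Steps 2–4, so an iteration with noise steps has several passes. Limits along a run are taken over all its passes; this also covers an endless cycle between Steps 2 and 5. When we speak of a descent or null step $k$, the indexed quantities are those of the last pass of iteration $k$.

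We record the immediate consequences of the definitions. Since $\bar\theta_k$ is affine and $u^{k+1}=\hat u^k-t_kp^k$,

$$v_k-\epsilon_k=t_k|p^k|^2,\qquad \hat\theta_k-\bar\theta_k(0)=\epsilon_k+\langle p^k,\hat u^k\rangle=v_k+\langle p^k,u^{k+1}\rangle.\tag{2.5}$$

At Step 6 we have $-\epsilon_k\le v_k$, and therefore

$$t_{\min}|p^k|^2\le 2v_k\quad\text{at descent and null steps.}\tag{2.6}$$

In particular, $\hat\theta_k$ is nonincreasing.

The optimality conditions of the subproblems read $\nabla\bar\pi_k\in\partial\check\pi_k(\check u^{k+1})$ and $\nabla\bar\sigma_k\in\partial\sigma(u^{k+1})$. Hence $\bar\pi_k\le\check\pi_k$, $\bar\sigma_k\le\sigma$ and $\bar\theta_k\le\theta$. Together with (2.1), this gives

$$\theta(\hat u^k)\le\hat\theta_k+\epsilon_\pi,\qquad \epsilon_k\ge-\epsilon_\pi.\tag{2.7}$$

Finally, $\bar\theta_k(0)\le\theta(u)+|p^k||u|$ yields

$$\hat\theta_k\le\theta(u)+V_k(1+|u|)\quad\text{for all }u.\tag{2.8}$$

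Thus if the method stops, then $\hat\theta_k\le\theta_*$ and $\theta(\hat u^k)\le\theta_*+\epsilon_\pi$.

## 3 Convergence

The assumptions of [9] are

$$\{\nabla\pi_k\}\text{ is bounded whenever }\{u^k\}\text{ is bounded},\tag{3.1}$$

$$\{\nabla\bar\pi_k\}\text{ is bounded whenever }\{u^k\}\text{ is bounded}.\tag{3.2}$$

For an affine function $\ell$, let

$$W_k(\ell):=\hat\theta_k-\ell(\hat u^k)+\tfrac{t_k}2|\nabla\ell|^2 .$$

This is $\hat\theta_k$ minus the minimum of $\ell+\frac1{2t_k}|\cdot-\hat u^k|^2$. We shall track the number

$$w_k:=W_k(\bar\theta_k)=\epsilon_k+\tfrac{t_k}2|p^k|^2=\tfrac12(v_k+\epsilon_k).\tag{3.3}$$

Expanding the square gives, for affine $\ell$ and $h$,

$$W_k(\ell+h)=W_k(\ell)-h(\hat u^k-t_k\nabla\ell)+\tfrac{t_k}2|\nabla h|^2.\tag{3.4}$$

We apply this identity once to each subproblem and once to the new cut.

**Lemma 3.1** *Every affine $a\le\check\pi_k$ satisfies $w_k\le W_k(a+\bar\sigma_{k-1})$.*

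*Proof.* We claim that

$$W_k(\bar\pi_k+\bar\sigma_k)\le W_k(\bar\pi_k+\bar\sigma_{k-1})\le W_k(a+\bar\sigma_{k-1}).\tag{3.5}$$

For the first inequality, use (3.4) with $\ell=\bar\pi_k+\bar\sigma_k$ and $h=\bar\sigma_{k-1}-\bar\sigma_k$. By (2.3), $h$ is evaluated at $u^{k+1}$, where it equals $\bar\sigma_{k-1}-\sigma\le0$. For the second, take $\ell=\bar\pi_k+\bar\sigma_{k-1}$ and $h=a-\bar\pi_k$. By (2.2), $h$ is evaluated at $\check u^{k+1}$, where it equals $a-\check\pi_k\le0$. ∎

**Lemma 3.2** *Assume (3.1) and (3.2). If every iteration $k\ge K$ has no noise step and ends in a null step, then $v_k\to0$.*

*Proof.* For $k\ge K$ the center and its value are fixed and $t_{k+1}\le t_k$, so $W_{k+1}\le W_k$. Also $w_k\ge0$ by (3.3) and Step 5. Put $h_k:=\pi_{k+1}-\bar\pi_k$. By (2.3), failure of (2.4) means that

$$h_k(u^{k+1})>(1-\kappa)v_k.$$

For each $\lambda\in[0,1]$, Step 1 ensures $\bar\pi_k+\lambda h_k\le\check\pi_{k+1}$. Lemma 3.1 therefore gives $w_{k+1}\le W_{k+1}(\bar\theta_k+\lambda h_k)\le W_k(\bar\theta_k+\lambda h_k)$. By (3.4),

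$$w_{k+1}\le w_k-\lambda(1-\kappa)v_k+\lambda^2\,\tfrac{t_k}2|\nabla h_k|^2 .\tag{3.6}$$

Taking $\lambda=0$ shows that $w_k$ is nonincreasing, hence convergent. By (3.3) and (2.7),

$$|u^{k+1}-\hat u^K|^2=2t_k(w_k-\epsilon_k)\le2t_K(w_K+\epsilon_\pi).$$

So (3.1) and (3.2) provide a constant $M$ with $\frac{t_k}2|\nabla h_k|^2\le M$. Now fix $\lambda\in(0,1]$ and let $k\to\infty$ in (3.6), to get $(1-\kappa)\limsup_kv_k\le\lambda M$. Since $\lambda$ is arbitrary and $v_k\ge0$, the claim follows. ∎

The following is [9, Thm. 3.3].

**Theorem 3.3** *Assume (3.1) and (3.2), and suppose Algorithm 2.1 does not stop. Let $\hat\theta_\infty:=\lim\hat\theta_k$. Then:*

1. *$\hat\theta_k\downarrow\hat\theta_\infty\le\theta_*$, and $\liminf V_k=0$ if $\theta_*>-\infty$.*
2. *$\theta_*\le\liminf\theta(\hat u^k)\le\limsup\theta(\hat u^k)\le\hat\theta_\infty+\epsilon_\pi$.*

*Proof.* Assertion 2 follows from (2.7). If $\hat\theta_\infty=-\infty$, it gives $\theta_*=-\infty$, and assertion 1 holds. So let $\hat\theta_\infty$ be finite. It suffices to show $\liminf V_k=0$, because (2.8) then gives $\hat\theta_\infty\le\theta(u)$ for every $u$.

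*(a) Infinitely many descent steps.* Along these steps, $0\le\kappa v_k\le\hat\theta_k-\hat\theta_{k+1}\to0$, so $p^k\to0$ by (2.6). By (2.5),

$$V_k=\max\{|p^k|,\ v_k+\langle p^k,\hat u^{k+1}\rangle\}.$$

If the inner product is nonpositive at infinitely many descent steps, then $V_k\to0$ along those. Otherwise, all sufficiently late descent steps satisfy

$$|\hat u^k|=|\hat u^{k+1}+t_kp^k|\ge|\hat u^{k+1}|.$$

No other step moves the center, so the centers are bounded. Then the inner product, and with it $V_k$, tends to zero along the descent steps.

*(b) Finitely many descent steps and infinitely many noise steps.* The center is eventually a fixed $\hat u$. After the first noise step at this final center the stepsize never decreases, so it tends to infinity. At each noise step, (2.5) and (2.7) give

$$0\le t_k|p^k|^2=v_k-\epsilon_k<-2\epsilon_k\le2\epsilon_\pi.$$

Along these passes $\epsilon_k<0$ and $p^k\to0$. By (2.5), eventually $V_k\le(1+|\hat u|)|p^k|\to0$.

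*(c) Finitely many steps of both kinds.* Lemma 3.2 gives $v_k\to0$, so $p^k\to0$ by (2.6). With $\hat u$ the final center, (2.5) gives $V_k\le v_k+(1+|\hat u|)|p^k|\to0$. ∎

## 4 Modifications

### 4.1 Dropping the bound on model subgradients

A square discarded in Lemma 3.1 controls the growth of $\nabla\bar\pi_k$ well enough to replace (3.2). The idea of exploiting square-summable increments of possibly unbounded dual variables comes from Boyle and Dykstra [1].

**Proposition 4.1** *Theorem 3.3 remains true if (3.1) is assumed without (3.2).*

*Proof.* Only case (c) used (3.2), and there it suffices to have $\liminf v_k=0$. In the proof of Lemma 3.2, neither (3.6) nor the boundedness of $\{u^k\}$ depended on (3.2).

Apply (3.5) at iteration $k+1$ with $a=\bar\pi_k$, keeping the square from (3.4) in the second inequality. For $k\ge K$ this gives

$$w_{k+1}+\tfrac{t_{\min}}2|\nabla\bar\pi_{k+1}-\nabla\bar\pi_k|^2\le W_{k+1}(\bar\theta_k)\le w_k .$$

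Since $w_k\ge0$, the increments of $\nabla\bar\pi_k$ are square summable. The Cauchy–Schwarz inequality yields $|\nabla\bar\pi_k|^2=O(k)$. With (3.1), we obtain $\frac{t_k}2|\nabla h_k|^2\le Mk$ for some $M>0$.

Suppose $(1-\kappa)v_k\ge\delta>0$ for all large $k$. Taking $\lambda=\delta/(2Mk)$ in (3.6) gives $w_k-w_{k+1}\ge\delta^2/(4Mk)$ for all large $k$. As the harmonic series diverges, this contradicts $w_k\ge0$. ∎

### 4.2 Inexact solution of the σ-subproblem

Fix $\kappa_N\in(0,1-\kappa)$. On any pass, allow Step 3 to return, instead of the exact solution, an affine $\bar\sigma_k\le\sigma$ and the point $u^{k+1}:=\hat u^k-t_k\nabla(\bar\pi_k+\bar\sigma_k)$, provided that

$$w_k\le W_k(\bar\pi_k+\bar\sigma_{k-1}),\qquad \sigma(u^{k+1})-\bar\sigma_k(u^{k+1})\le\kappa_Nv_k.\tag{4.1}$$

These are the conditions of [9, Sect. 4.2] in our notation. The second one forces $u^{k+1}\in C$.

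**Proposition 4.2** *If (3.1) holds and this variant does not stop, the conclusions of Theorem 3.3 hold for it.*

*Proof.* Beyond $\bar\sigma_k\le\sigma$ and $u^{k+1}\in C$, exactness of Step 3 was used twice. It gave the first inequality of (3.5), which is now required in (4.1). It also gave the lower bound on $h_k(u^{k+1})$ at a null step, which by (4.1) becomes $h_k(u^{k+1})>(1-\kappa-\kappa_N)v_k$. Thus (3.6) holds with $\kappa+\kappa_N<1$ in place of $\kappa$, and the proofs of Theorem 3.3 and Proposition 4.1 apply. ∎

## 5 An illustration

The lower limit in Theorem 3.3 cannot be replaced by a limit, nor can the passes ending in noise steps be left out of it. One example shows both facts.

Let $m=1$, $\sigma=0$, $\pi(u)=\max\{-u,0\}$ and $\epsilon_\pi=1$, so that $\theta_*=0$. Start from $u^1=0$ with $t_1=t_{\min}=1$ and $\pi_1(u)=-1-u$. With $r_k:=10^{(k-1)/2}$, use the models and oracle answers

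$$\check\pi_k(u)=\max\{-2,\,-u/r_k\},\qquad \pi_{k+1}(u)=-u/r_{k+1}.$$

All of these minorize $\pi$ and have slopes in $[-1,0]$, so (3.1) and (3.2) hold. Suppose iteration $k$ begins with $\hat u^k=0$, $\hat\theta_k=-1$ and $t_k=r_k^2$, as it does for $k=1$. It then has two passes:

| $t_k$ | $u^{k+1}$ | $\bar\theta_k(u)=\bar\pi_k(u)$ | $v_k$ | $\epsilon_k$ | $V_k$ | outcome |
|---|---|---|---|---|---|---|
| $r_k^2$ | $r_k$ | $-u/r_k$ | $0$ | $-1$ | $1/r_k$ | noise step |
| $10r_k^2$ | $2r_k$ | $-8/5-u/(5r_k)$ | $1$ | $3/5$ | $3/5$ | null step |

Indeed, $\pi_{k+1}(2r_k)=-2/\sqrt{10}\in(-1,0)$, so (2.1) holds and (2.4) fails. Step 7 gives $t_{k+1}=r_{k+1}^2$. The next model is admissible because, with $\mu:=\sqrt{10}/5$,

$$\bar\pi_k\le\mu\,\pi_{k+1}+(1-\mu)(-2)\le\check\pi_{k+1}.$$

Hence the pattern repeats forever. The measure $V_k$ tends to zero along the noise steps and equals $3/5$ at every null step.
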